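# Interpolation Theorems for Products of Resolvents with a Common Zero and Weak Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly smooth and uniformly convex Banach space that is not isomorphic to a Hilbert space, and let $\phi$ be Alber's functional. We prove that a finite product of resolvents of maximal monotone operators with a common zero $p$ can send distinct points $x_1,\dots,x_k$ to prescribed points $y_i\ne x_i$ if and only if $\phi(p,y_i)<\phi(p,x_i)$ for each $i$. Generalized projections onto half-spaces containing $p$ suffice as factors. Consequently, in such a space every weak relatively nonexpansive mapping with a fixed point lies in the pointwise closure of these products. The point $p$ may be replaced by a bounded closed convex set, provided that the functionals constant on it form a space not isomorphic to a Hilbert space. An application to systems of convex minimization problems is given.

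## 1. Introduction

Throughout, $E$ is a real uniformly smooth and uniformly convex Banach space, $J:E\to E^*$ is its duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The *resolvent* of a maximal monotone operator $A:E\to2^{E^*}$ is $J_A=(J+A)^{-1}J$. Alber's *generalized projection* $\Pi_D x$ onto a nonempty closed convex set $D$ is the minimizer of $\phi(\cdot,x)$ on $D$ [1]. For $C\subset E$, a mapping $T:C\to C$ with fixed point set $F(T)$ is *weak relatively nonexpansive* [2] if
$$\phi(p,Tx)\le\phi(p,x),\qquad p\in F(T),\ x\in C, \tag{1.1}$$
and if $x_n\to x\in C$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

The iteration of resolvents goes back to Martinet [3] and Rockafellar [4], and Kamimura et al. [5] studied it in the present class of spaces. Nammanee et al. [6] combined a product
$$\Theta=J_{A_N}\circ\cdots\circ J_{A_1},\qquad \bigcap_{j=1}^NA_j^{-1}(0)\neq\emptyset, \tag{1.2}$$
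with weak relatively nonexpansive mappings and an equilibrium problem in one shrinking projection scheme. Their estimates treat $\Theta$ and the mappings alike, by comparing each point with a common solution as in (1.1). In a Hilbert space this discards much information, because $\Theta$ is nonexpansive there, whereas a weak relatively nonexpansive mapping need not even be continuous. We ask how much is discarded in a Banach space.

> Does a product (1.2) obey any law relating its values at two or more points? Which weak relatively nonexpansive mappings can be approximated by such products?

For one factor the answer is known. Extending Minty's theorem [7], Kohsaka and Takahashi [8] characterized resolvents by the two-point inequality
$$\langle Tx-Ty,JTx-JTy\rangle\le\langle Tx-Ty,Jx-Jy\rangle, \tag{1.3}$$
and Bauschke et al. [9] proved the corresponding extension theorem for partially defined mappings. For products, Reich [10] and Aoyama et al. [11] showed that a strengthened form of (1.1) passes to compositions with a common fixed point. We know of no converse. Interpolation of arbitrary finite data is known for flows of certain control systems on $\mathbb R^d$ [12, 13], by means of Lie brackets or affine invariance. Here $J$ need not be differentiable, the steps are irreversible, and the common zero excludes translations.

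We prove that, when $E$ is not isomorphic to a Hilbert space, the strict form of (1.1) is the only restriction on the action of (1.2) on a finite set. For example, let $E=L_r[0,1]$ with $1<r<\infty$ and $r\ne2$. One product of generalized projections onto half-spaces containing $0$ then sends any finitely many distinct unit vectors, however close together, to any prescribed points of the open unit ball. Thus weak relatively nonexpansive mappings with a fixed point, including the discontinuous ones, belong to the pointwise closure of the products (1.2). The result also holds for some norms on $\ell_2$ arbitrarily close to the Euclidean norm.

The proof exploits the asymmetry of $\phi$. We find a closed loop of four moves of two points in which each move takes one point strictly $\phi$-closer to the other. If no such loop existed, a certain convex body would have planar shadow boundaries and hence be an ellipsoid. The loop is a finite analogue of the commutator of control theory. The passage to an ellipsoid follows the pattern of James's theorem on symmetric orthogonality [14]. Following a curve by many short projections is a device familiar from [15].

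## 2. Preliminaries and Lemmas

The mapping $J$ is a strictly monotone bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets; see [16]. For $q\in E$, the function
$$V_q(u)=\phi(q,J^{-1}u)=\|q\|^2-2\langle q,u\rangle+\|u\|^2$$
is strictly convex, coercive and $C^1$ on $E^*$, with derivative $2(J^{-1}u-q)$. We write $x\oplus w=J^{-1}(Jx+w)$. Direct computation gives
$$\phi(q,x)-\phi(q,y)=\phi(y,x)+2\langle y-q,Jx-Jy\rangle, \tag{2.1}$$
$$\phi(q,x\oplus w)-\phi(q,x)=\phi(p,x\oplus w)-\phi(p,x)-2\langle q-p,w\rangle. \tag{2.2}$$
Since $y=J_Ax$ means $Jx-Jy\in Ay$, (2.1) yields
$$\phi(p,x)-\phi(p,J_Ax)\ge\phi(J_Ax,x),\qquad p\in A^{-1}(0). \tag{2.3}$$

**Lemma 2.1** (see [1, 17]). *Let $D$ be nonempty, closed and convex, and let $y\in D$. Then $y=\Pi_Dx$ if and only if $\langle z-y,Jx-Jy\rangle\le0$ for all $z\in D$.*

Thus $\Pi_D$ is the resolvent of the normal cone operator of $D$, whose zero set is $D$.

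The *shadow boundary* of a convex body $K$ in the direction $d$ is the set of $w\in\partial K$ for which the line $w+\mathbb Rd$ misses the interior of $K$. We use Blaschke's theorem, in the form that assumes neither symmetry nor smoothness.

**Lemma 2.2** (see [18] and [19, Section 12.3]). *If every shadow boundary of a convex body $K\subset\mathbb R^3$ lies in a plane, then $K$ is an ellipsoid.*

Let $Q\subset E$ be nonempty and bounded. We write

- $x\succeq_Qy$ if $\phi(q,y)\le\phi(q,x)$ for all $q\in Q$;
- $x\sim_Qy$ if $\phi(q,y)=\phi(q,x)$ for all $q\in Q$;
- $x\succ_Qy$ if $\inf_{q\in Q}[\phi(q,x)-\phi(q,y)]>0$.

Because $Q$ is bounded, $x\succ_Qy$ persists under small changes of $x$, of $y$, and of finitely many points of $Q$. The difference $\phi(q,x)-\phi(q,y)$ is affine and continuous in $q$. Hence, for closed convex $Q$, weak compactness shows that $x\succ_Qy$ holds as soon as this difference is positive on $Q$.

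Put
$$Z(Q)=\{w\in E^*: w\text{ is constant on }Q\},$$
and fix $p\in Q$. By (2.2), $x\oplus w\sim_Qx$ if and only if $w\in Z(Q)$ and $\phi(p,x\oplus w)=\phi(p,x)$.

Points $z_1,\dots,z_k$ are *independent over $Q$* if the functionals $\langle z_i-p,\cdot\rangle$ are linearly independent on $Z(Q)$. Equivalently, each $z_i$ lies outside the closed affine hull of $Q\cup\{z_1,\dots,z_{i-1}\}$.

**Lemma 2.3.** *Let $0\ne w\in Z(Q\cup\{y\})$, $s>0$ and $y'=y\oplus sw$. Then, for all $q\in Q$,*
$$\langle y'-q,w\rangle>0,\qquad \phi(q,y')-\phi(q,y)=\phi(y,y')>0 .$$

*Proof.* We have $\langle y'-q,w\rangle=\langle y'-y,w\rangle>0$ by strict monotonicity. The second formula is (2.1). □

**Lemma 2.4.** *Let $p\in Q$ and $w\in Z(Q)$, and suppose that $\langle x-p,w\rangle>0$ and $\langle y-p,w\rangle>0$. There is a path $x(t)$, $0\le t\le1$, from $x$ to $y$ such that $t\mapsto Jx(t)$ is $C^1$ and*
$$\langle x(t)-p,w\rangle>0,\qquad \phi(q,x(t))=(1-t)\phi(q,x)+t\phi(q,y)\quad(q\in Q).$$

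*Proof.* Consider the convex $C^1$ function
$$f(t,s)=V_p\big((1-t)Jx+tJy+sw\big)-(1-t)\phi(p,x)-t\phi(p,y).$$
At $(0,0)$ and $(1,0)$ it vanishes and $\partial_sf>0$. So $f(0,-\sigma)<0$ and $f(1,-\sigma)<0$ for some $\sigma>0$, and hence $f(t,-\sigma)<0$ on $[0,1]$.

The strictly convex coercive function $f(t,\cdot)$ therefore has exactly one zero $s(t)$ at which $\partial_sf>0$. We have $s(0)=s(1)=0$, and $s$ is $C^1$ by the implicit function theorem. Define $Jx(t)=(1-t)Jx+tJy+s(t)w$. Then $2\langle x(t)-p,w\rangle=\partial_sf>0$, and the required identity holds for $q=p$. It holds for all $q\in Q$ because $V_q-V_p$ is affine and invariant under translation by $w$. □

From now on, all half-spaces are closed.

**Lemma 2.5.** *If $\dim Z(Q)=\infty$ and $x\succ_Qy$, then a finite product of generalized projections onto half-spaces containing $Q$ sends $x$ to $y$.*

*Proof.* Suppose that $a\ne b$ and
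$$\phi(q,a)-\phi(q,b)\ge\phi(b,a),\qquad q\in Q. \tag{2.4}$$
By (2.1), the half-space $D=\{z:\langle z-b,Ja-Jb\rangle\le0\}$ contains $Q$, and $\Pi_Da=b$ by Lemma 2.1. So it suffices to join $x$ to $y$ by finitely many steps satisfying (2.4). We shall use
$$\phi(b,a)\le\phi(b,a)+\phi(a,b)\le2\|a-b\|\,\|Ja-Jb\|. \tag{2.5}$$

Let $\delta=\inf_Q[\phi(q,x)-\phi(q,y)]$ and $x_t=x\oplus t(Jy-Jx)$. Convexity of $V_q$ gives $\phi(q,x)-\phi(q,x_t)\ge t\delta$, while $\phi(x_t,x)=o(t)$ by (2.5). Fix $t>0$ so small that $\phi(x_t,x)<t\delta$ and $x_t\succ_Qy$.

Take $0\neq w\in Z(Q\cup\{x_t,y\})$, and put $x'=x_t\oplus sw$ and $y'=y\oplus sw$. For small $s>0$, the step from $x$ to $x'$ satisfies (2.4), and $x'\succ_Qy'$. By Lemma 2.3, the step from $y'$ to $y$ satisfies (2.4), and Lemma 2.4 applies to $x'$ and $y'$.

Along the resulting path there is $\delta'>0$ with
$$\phi(q,x(r))-\phi(q,x(r'))\ge\delta'(r'-r),\qquad r<r',\ q\in Q.$$
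Since $Jx(\cdot)$ is Lipschitz and $x(\cdot)$ is uniformly continuous, (2.5) gives $\phi(x(r'),x(r))=o(r'-r)$ uniformly. Every step of a sufficiently fine partition therefore satisfies (2.4). □

The geometry of $E$ enters through the following condition on a nonempty bounded set $F\subset E$.

**(N)** The space $Z(F)$ is infinite-dimensional. Moreover, whenever $p\in F$, $u\in E^*$, $c>V_p(u)$, and $Y$ is a closed subspace of finite codimension in $Z(F)$, there is a three-dimensional subspace $W\subset Y$ such that $\{w\in W:V_p(u+w)\le c\}$ is not an ellipsoid.

**Lemma 2.6.** *Condition (N) holds in each of the following cases:*

1. *$Z(F)$ is not isomorphic to a Hilbert space. This includes the case where $F$ is finite-dimensional and $E$ is not isomorphic to a Hilbert space.*
2. *$F$ is finite-dimensional, and $E^*$ is $\ell_2$ with the norm $(\|u\|_2^2+\varepsilon\|u\|_4^2)^{1/2}$, where $\varepsilon>0$.*

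The norm in (2) is uniformly smooth and uniformly convex, since it is that of a subspace of $\ell_2\oplus_2\ell_4$.

*Proof.* In both cases $\dim Z(F)=\infty$. Suppose that (N) fails for $p,u,c,Y$. Let $\mu$ be the gauge of
$$K=\{y\in Y:V_p(u+y)\le c\}.$$
It lies between two positive multiples of the norm.

On each three-dimensional subspace, $K$ is given by $B(y)+\lambda(y)\le1$, with $B$ a positive definite quadratic form and $\lambda$ linear. The roots of $t^2-\lambda(y)t-B(y)$ are $\mu(y)$ and $-\mu(-y)$. Hence
$$B(y)=\mu(y)\mu(-y),\qquad\lambda(y)=\mu(y)-\mu(-y).$$
These formulas do not depend on the subspace. They define a quadratic form $B$ and a linear form $\lambda$ on all of $Y$, and $\sqrt B$ is an equivalent Hilbert norm. So $Z(F)$ is isomorphic to a Hilbert space, which excludes case (1).

In case (2), $Y$ has finite codimension in $\ell_2$ and thus contains nonzero vectors $e_1,\dots,e_4$ with disjoint supports. Write $y=\sum t_ie_i$. On the ellipsoid $B+\lambda=1$ we have $\varepsilon\|u+y\|_4^2=P(t)$ for a quadratic polynomial $P$. Therefore $\varepsilon^2\|u+y\|_4^4-P(t)^2$ is divisible by $B+\lambda-1$. Indeed, the remainder on division in the variable $t_4$ is affine in $t_4$ and vanishes twice on each of an open set of lines parallel to the $t_4$-axis.

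Comparing terms of degree four, we obtain
$$\varepsilon^2\sum_{i=1}^4\|e_i\|_4^4\,t_i^4=P_2(t)^2+B(t)R(t)$$
with quadratic forms $P_2$ and $R$. The three forms $P_2,B,R$ have a common zero in $\mathbb C^4\setminus\{0\}$. There the gradient of the right side vanishes, but that of the left side does not. □

The next lemma provides the loop described in the introduction.

**Lemma 2.7.** *Let $F$ satisfy (N), let $Q$ be the union of $F$ and a finite set, and let $x,z$ be independent over $Q$. There are $x'\sim_Qx$ and $z'\sim_Qz$ such that the numbers*
$$\begin{aligned}d_1&=\phi(z,x)-\phi(z,x'),&d_2&=\phi(x',z)-\phi(x',z'),\\ d_3&=\phi(z',x')-\phi(z',x),&d_4&=\phi(x,z')-\phi(x,z)\end{aligned}$$
*are all positive or all negative.*

In a Hilbert space these four numbers add up to zero.

*Proof.* Fix $p\in F$ and put $Z=Z(Q)$. Define
$$K_1=\{v\in Z:\phi(p,x\oplus v)\le\phi(p,x)\},\qquad K_2=\{w\in Z:\phi(p,z\oplus w)\le\phi(p,z)\},$$
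and consider on $Z$ the functionals
$$m_v=\langle (x\oplus v)-p,\cdot\rangle,\qquad n_w=\langle (z\oplus w)-p,\cdot\rangle.$$
By hypothesis, $m_0$ and $n_0$ are linearly independent. Thus $K_1$ and $K_2$ are bounded, closed, strictly convex sets with nonempty interior in $Z$, and $0$ lies on both boundaries. Strict convexity of $V_p$ gives
$$m_v(v'-v)<0,\qquad v\in\partial K_1,\ v'\in K_1\setminus\{v\}, \tag{2.6}$$
and the same for $n_w$ and $K_2$.

For $v\in\partial K_1$ and $w\in\partial K_2$, the points $x'=x\oplus v$ and $z'=z\oplus w$ satisfy $x'\sim_Qx$ and $z'\sim_Qz$. By (2.2),
$$(d_1,d_2,d_3,d_4)=2\big(n_0(v),\ m_v(w),\ -n_w(v),\ -m_0(w)\big).$$
Assume that no choice of $v$ and $w$ makes these numbers all positive or all negative.

*Step 1. We have*
$$m_v(w)\,n_w(v)\ge0,\qquad v\in\partial K_1\cap\ker n_0,\quad w\in\partial K_2\cap\ker m_0. \tag{2.7}$$

Otherwise $v,w\ne0$, and $d_2,d_3$ are nonzero with the same sign. The point $v/2$ lies in the interior of $K_1$ and in $\ker n_0$. Choose $e\in Z$ with $n_0(e)=\pm1$. As $\varepsilon\downarrow0$, the ray from $v/2$ through $v+\varepsilon e$ meets $\partial K_1$ at a point tending to $v$, and at that point $n_0$ has the sign of $n_0(e)$.

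A small change of $v$ thus gives $d_1$ either sign. In the same way, a small change of $w$ gives $d_4$ either sign. The signs of $d_2$ and $d_3$ persist, contrary to our assumption.

*Step 2. Choice of a three-dimensional section.*

Choose $w_0\in\ker m_0$ with $n_0(w_0)<0$, so small that it is interior to $K_2$. Apply (N) with $Y=\ker m_0\cap\ker n_0$, $u=Jz+w_0$ and $c=\phi(p,z)$. We obtain a three-dimensional $W\subset Y$ such that
$$K=K_2\cap(w_0+W)$$
is not an ellipsoid. Its boundary in $w_0+W$ is contained in $\partial K_2\cap\ker m_0$. Its shadow boundary in a direction $d\in W\setminus\{0\}$ is
$$\Gamma_d=\{w\in\partial K:n_w(d)=0\}.$$

*Step 3. Each $\Gamma_d$ lies in a plane.*

Choose $v_0\in\ker n_0$ with $m_0(v_0)<0$. For $\varepsilon>0$ we have $m_0(d+\varepsilon v_0)<0$. Hence there is $t_\varepsilon>0$ with
$$v_\varepsilon=t_\varepsilon(d+\varepsilon v_0)\in\partial K_1\cap\ker n_0 .$$
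These points stay in a bounded part of a plane. As $\varepsilon\downarrow0$, their cluster points lie in $K_1\cap\ker m_0$, which is $\{0\}$ by (2.6). So $v_\varepsilon\to0$, and $m_{v_\varepsilon}(v_0)<0$ for small $\varepsilon$. Since $m_{v_\varepsilon}(v_\varepsilon)>0$ by (2.6), it follows that $m_{v_\varepsilon}(d)>0$.

The restrictions of $m_{v_\varepsilon}$ to the finite-dimensional space $\mathbb Rw_0+W$ are therefore nonzero. Normalize them and let $\ell\ne0$ be a limit along a sequence $\varepsilon\downarrow0$. From (2.7), $m_{v_\varepsilon}(w)\,n_w(d+\varepsilon v_0)\ge0$ on $\partial K$. Consequently,
$$\ell(w)\,n_w(d)\ge0,\qquad w\in\partial K. \tag{2.8}$$

Let $w\in\Gamma_d$ and $0<\theta<1$. The line with direction $d$ through the interior point $w+\theta(w_0-w)$ meets $\partial K$ in two points $w_\theta^\pm$, with $\pm n_{w_\theta^\pm}(d)>0$. Both tend to $w$ as $\theta\downarrow0$, because $K\cap(w+\mathbb Rd)=\{w\}$. By (2.8), $\pm\ell(w_\theta^\pm)\ge0$, so $\ell(w)=0$.

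Since $w_0+W$ spans $\mathbb Rw_0+W$, the functional $\ell$ does not vanish identically on it. Hence $\Gamma_d$ lies in a plane. Lemma 2.2 now shows that $K$ is an ellipsoid, contradicting Step 2. □

## 3. Interpolation Theorems

We can now state the main result.

**Theorem 3.1.** *Let $E$ be uniformly smooth and uniformly convex, and let $F\subset E$ be nonempty, bounded, closed and convex. Suppose that $Z(F)$ is not isomorphic to a Hilbert space or, more generally, that (N) holds. Let $x_1,\dots,x_k\in E$ be distinct, and let $y_1,\dots,y_k\in E$ satisfy $y_i\ne x_i$. The following are equivalent.*

*(a) There are maximal monotone operators $A_1,\dots,A_N$ with $F\subset\bigcap_jA_j^{-1}(0)$ such that $J_{A_N}\circ\cdots\circ J_{A_1}x_i=y_i$ for all $i$.*

*(b) There are half-spaces $D_1,\dots,D_N$ containing $F$ such that $\Pi_{D_N}\circ\cdots\circ\Pi_{D_1}x_i=y_i$ for all $i$.*

*(c) $\phi(p,y_i)<\phi(p,x_i)$ for all $p\in F$ and all $i$.*

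*Proof.* Lemma 2.1 shows that (b) implies (a). Under (a), the orbit of each $x_i$ is moved by at least one factor, so (2.3) gives (c).

Assume (c), and fix $p\in F$. Then $x_i\succ_Fy_i$ and $x_i\notin F$. Let $\mathcal R\subset E^k$ be the set of all $(\Theta x_1,\dots,\Theta x_k)$, where $\Theta$ is the identity or a product as in (b). Let $\mathcal O$ be the interior of $\mathcal R$. For $\mathbf z=(z_1,\dots,z_k)$, put
$$Q_i(\mathbf z)=F\cup\{z_l:l\ne i\}.$$
A *jump* replaces one coordinate $z_i$ by a point $b$ with $z_i\succeq_{Q_i(\mathbf z)}b$. The jump is *strict* if $z_i\succ_{Q_i(\mathbf z)}b$. By Lemma 2.5, strict jumps preserve $\mathcal R$, since projections onto half-spaces containing $Q_i(\mathbf z)$ fix the other coordinates. We show in six steps that $(y_1,\dots,y_k)\in\mathcal O$.

*Step 1. All jumps preserve $\mathcal O$.*

Let $\mathbf z\in\mathcal O$ and $z_i\succeq_{Q_i(\mathbf z)}b$. By Lemma 2.3, we can replace $z_i$ by a nearby point $a\succ_{Q_i(\mathbf z)}z_i$ without leaving $\mathcal O$. The jump from $a$ to $b$ is strict. If $b$ and the other coordinates are changed slightly, this jump remains strict and still starts in $\mathcal O$. So a neighborhood of the new tuple lies in $\mathcal R$.

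In Steps 2 and 3, let $z_1,\dots,z_k$ be independent over $F$. We write $a\Rightarrow b$ if finitely many jumps lead from $(a,z_2,\dots,z_k)$ to $(b,z_2,\dots,z_k)$.

*Step 2. Let $2\le j\le k$ and $Q=F\cup\{z_l:l\ne1,j\}$. If $a,b$ are sufficiently close to $z_1$ and $a\succeq_Qb$, then $a\Rightarrow b$.*

Apply Lemma 2.7 to $x=z_1$ and $z=z_j$, and put $v=Jx'-Jx\in Z(Q)\setminus\{0\}$. The strictly convex function $\tau\mapsto V_p(Jx+\tau v)-V_p(Jx)$ vanishes at $0$ and $1$, so its derivative at $1$ is positive. By the implicit function theorem, each $a$ near $x$ has a companion
$$a'=a\oplus\tau(a)v\sim_Qa,\qquad a'\to x'\ \text{ as }a\to x.$$

If the numbers $d_i$ are positive, change the first and the $j$th coordinates as follows:
$$(a,z)\to(a',z)\to(a',z')\to(b,z')\to(b,z).$$
Each change satisfies the inequalities required for $q\in Q$. The remaining inequality involves the other member of the pair. As $a,b\to x$, its margins in the four changes tend to $d_1,d_2,d_3,d_4$. All four changes are therefore jumps.

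If the $d_i$ are negative, use
$$(a,z)\to(a,z')\to(a',z')\to(a',z)\to(b,z).$$
Here the margins tend to $-d_4,-d_3,-d_2,-d_1$.

*Step 3. If $a,b$ are sufficiently close to $z_1$ and $a\succeq_Fb$, then $a\Rightarrow b$.*

Choose $w_1,\dots,w_k\in Z(F)$ with $\langle z_l-p,w_j\rangle=\delta_{lj}$. Put $\tau_l=\frac12[\phi(z_l,a)-\phi(z_l,b)]$ and $a_1=a$. For $2\le j\le k$, define
$$a_j=a\oplus\Big(\sigma_jw_1+\sum_{l=2}^j\tau_lw_l\Big),$$
with $\sigma_j$ chosen so that $\phi(p,a_j)=\phi(p,a)$. Since $\langle z_1-p,w_1\rangle=1$, the implicit function theorem provides such a choice with $a_j\to z_1$ as $a,b\to z_1$.

Then $a_j\sim_Fa$, and (2.2) gives
$$\phi(z_l,a_j)=\begin{cases}\phi(z_l,b),&2\le l\le j,\\ \phi(z_l,a),&j<l\le k.\end{cases}$$
Step 2 yields $a_{j-1}\Rightarrow a_j$ for each $j\geq2$. The change from $a_k$ to $b$ is a single jump.

*Step 4. Let $\mathbf z\in\mathcal O$ and $z_i\succeq_Fb$, and suppose that $z_1,\dots,z_k,b$ are independent over $F$. Then replacing $z_i$ by $b$ gives a point of $\mathcal O$.*

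We may take $i=1$. Choose $w\in Z(F\cup\{z_2,\dots,z_k\})$ with $\langle z_1-p,w\rangle=\langle b-p,w\rangle=1$. Lemma 2.4, with $Q=F$, gives a path $x(t)$ from $z_1$ to $b$ such that $x(t)\succeq_Fx(t')$ for $t\le t'$.

Since $\langle x(t)-p,w\rangle>0$, the points $x(t),z_2,\dots,z_k$ are independent over $F$ for every $t$. Step 3 thus applies near each point of the path. By compactness, $x(t)\Rightarrow x(t')$ for consecutive points $t<t'$ of a sufficiently fine partition. Step 1 proves the claim.

*Step 5. There are tuples $(x_1',\dots,x_k')\in\mathcal O$, independent over $F$, arbitrarily close to $(x_1,\dots,x_k)$.*

Let $X$ be a nonempty subset of $\{x_1,\dots,x_k\}$. Some $v\in E^*$ satisfies $\max_Xv>\sup_Fv$. Because $F$ is bounded, we can perturb $v$ to make it injective on $X$ while keeping this inequality. Removing the maximizers one at a time, we can number the points and find $v_i\in E^*$ so that
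$$\langle x_i,v_i\rangle>\sup\{\langle q,v_i\rangle:q\in F\cup\{x_{i+1},\dots,x_k\}\}.$$

Suppose that $x_1',\dots,x_{i-1}'$ have been chosen independent over $G=F\cup\{x_1,\dots,x_k\}$. Put
$$Q=F\cup\{x_1',\dots,x_{i-1}',x_{i+1},\dots,x_k\}.$$
After adding a suitable element of $Z(G)$ to $v_i$, we have $\langle x_i,v_i\rangle>\sup_Qv_i$. By (2.1), $x_i\succ_Qx_i\oplus(-tv_i)$ for small $t>0$. So the open set $\{b:x_i\succ_Qb\}$ has $x_i$ in its closure.

The closed affine hull of $G\cup\{x_1',\dots,x_{i-1}'\}$ is proper, since $\dim Z(F)=\infty$, and hence it is nowhere dense. Choose $x_i'$ in the open set, close to $x_i$, and outside this hull.

We have now passed from $(x_i)$ to $(x_i')$ by $k$ strict jumps, one in each coordinate. They remain strict when the $x_i'$ are changed slightly. Hence $(x_1',\dots,x_k')\in\mathcal O$.

*Step 6. $(y_1,\dots,y_k)\in\mathcal O$.*

By Step 5 we may assume that $x_i'\succ_Fy_i$ for all $i$. Apply Lemma 2.3 successively to $y_i$ and the set
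$$G_i=F\cup\{x_1',\dots,x_k',y_1,\dots,y_k,y_1',\dots,y_{i-1}'\}.$$
This gives $y_i'$ outside the closed affine hull of $G_i$, with $y_i'\succ_{G_i}y_i$, and so close to $y_i$ that $x_i'\succ_Fy_i'$.

The $2k$ points $x_i',y_i'$ are independent over $F$. Applying Step 4 once in each coordinate, we get $(y_1',\dots,y_k')\in\mathcal O$. Finally, replace $y_i'$ by $y_i$ in the order $i=k,k-1,\dots,1$. Each replacement is a jump, and Step 1 completes the proof. □

The theorem determines the pointwise closure of the products.

**Theorem 3.2.** *Let $E$ and $F$ be as in Theorem 3.1, let $F\subset C\subset E$, and let $T:C\to E$. The following are equivalent.*

*(a) $T$ lies in the closure, for pointwise norm convergence on $C$, of the finite products of resolvents of maximal monotone operators whose zero sets contain $F$.*

*(b) $T$ lies in the corresponding closure of the finite products of generalized projections onto half-spaces containing $F$.*

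*(c) $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F$ and $x\in C$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by (2.3). Assume (c), and let $X\subset C$ be finite. Both $T$ and all the products fix the points of $F$. For $x\in X\setminus F$ and $0<t<1$, put
$$y_x=J^{-1}\big((1-t)JTx+tJ\Pi_Fx\big).$$
Convexity of $V_p$ and (2.3) give
$$\phi(p,y_x)\le\phi(p,x)-t\,\phi(\Pi_Fx,x)<\phi(p,x),\qquad p\in F.$$
By Theorem 3.1, one product as in (b) sends every $x\in X\setminus F$ to $y_x$. Since $y_x\to Tx$ as $t\downarrow0$, (b) follows. □

We next turn to systems of convex minimization problems. For a continuous convex function $f$ on $E$, the operator $\partial f$ is maximal monotone [20], and its resolvent is the proximal mapping
$$J_{\partial f}x=\arg\min_{y\in E}\Big\{f(y)+\tfrac12\|y\|^2-\langle y,Jx\rangle\Big\}.$$

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, suppose that its condition (c) holds. There are Lipschitz convex functions $f_1,\dots,f_N$ on $E$, whose set of common minimizers is exactly $F$, such that*
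$$J_{\partial f_N}\circ\cdots\circ J_{\partial f_1}x_i=y_i,\qquad i=1,\dots,k.$$

*Proof.* Let $g=\operatorname{dist}(\cdot,F)$, choose $v_i\in\partial g(y_i)$, and put $y_i'=y_i\oplus\varepsilon v_i$. For small $\varepsilon>0$ we have $x_i\succ_Fy_i'$. Theorem 3.1 gives half-spaces
$$D_j=\{z:\langle z,w_j\rangle\le c_j\}\supset F,\qquad 1\le j\le N-1,$$
whose projections, applied in order, send $x_i$ to $y_i'$. Put
$$f_j=\lambda\max\{0,\langle\cdot,w_j\rangle-c_j\}\quad(j<N),\qquad f_N=\varepsilon g.$$

For each $z$, we have $Jz-J\Pi_{D_j}z=tw_j$ with $t\ge0$, and $t=0$ unless $\Pi_{D_j}z\in\partial D_j$. This functional belongs to $\partial f_j(\Pi_{D_j}z)$ once $\lambda\ge t$. So for large $\lambda$, the mappings $J_{\partial f_j}$ and $\Pi_{D_j}$ agree at the finitely many points involved. Finally, $J_{\partial f_N}y_i'=y_i$. The minimizers of $f_j$ form $D_j$ for $j<N$, and those of $f_N$ form $F$. □

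Taking $F$ to be a polytope gives the following answers to the questions of the introduction.

**Corollary 3.4.** *Let $E$ be uniformly smooth, uniformly convex and not isomorphic to a Hilbert space. Let $X\subset E$ be finite, and let $T:X\to E$ have a fixed point. Then $T$ extends to a product (1.2) if and only if*
$$\phi(p,Tx)<\phi(p,x),\qquad p\in F(T),\ x\in X\setminus F(T).$$

*Proof.* The inequality extends from $F(T)$ to its convex hull $F$. Sufficiency then follows from Lemma 2.6 and Theorem 3.1. Conversely, applying (2.3) with a common zero shows that each fixed point of (1.2) is fixed by every factor, and so is itself a common zero. A second application of (2.3) gives the inequality. □

**Corollary 3.5.** *Let $E$ be as in Corollary 3.4, let $C\subset E$ be convex, and let $T:C\to C$ be weak relatively nonexpansive. For every nonempty finite set $P\subset F(T)$, the mapping $T$ lies in the pointwise closure of the finite products of generalized projections onto half-spaces containing $P$.*

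*Proof.* Apply Theorem 3.2 to the convex hull of $P$. □

*Remark 3.6.* Some assumption on $E$ is needed. In a nonzero Hilbert space all products (1.2) are nonexpansive, so the equivalence in Theorem 3.1 fails for $F=\{0\}$.

Nor is it enough that the norm be non-Euclidean. Let $E_0$ be the plane with the $\ell_2$ norm in the first and third quadrants and the $\ell_4$ norm in the other two. Put $E=E_0\oplus_2\ell_2$ and $p=((1,1),0)$. Near $p$, the mapping $J$ is the identity. For small $r>0$, the set $\{x:\phi(p,x)<r\}$ is therefore a Euclidean ball. Every resolvent fixing $p$ maps this ball into itself, and does so nonexpansively by (1.3).

Together with Lemma 2.6(2), this shows that both behaviors occur among non-Euclidean renormings of $\ell_2$. We do not classify those renormings.

*Remark 3.7.* Neither the boundedness of $F$ nor the assumption on $Z(F)$ can simply be omitted.

Let $E=\mathbb R\oplus_2\ell_4$ and $F=\mathbb R\times\{0\}$. Every value of a monotone operator vanishing on $F$ has first coordinate zero. By (1.3), its resolvent sends $(0,x)$ and $(1,x)$ to points $(0,x')$ and $(1,x')$ with the same $x'$. For $x\ne0$, the targets $(0,0)$ and $(1,x/2)$ are thus unattainable, although they satisfy Theorem 3.1(c).

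If $F$ is the closed unit ball of any nonzero $E$, then $x_1$ and $y_1=0$ satisfy (c) when $\|x_1\|$ is large. But a monotone operator vanishing on $F$ has $A0=\{0\}$, so its resolvent sends no other point to $0$.

*Remark 3.8.* The number of factors cannot be bounded in advance, even for $F=\{0\}$ and $k=2$. By (1.3), uniform convexity and uniform smoothness, the resolvents fixing $0$ form a uniformly equicontinuous family of self-mappings of the unit ball. The same is then true of products of a fixed length, whereas Theorem 3.1 separates arbitrarily close unit vectors. Also, the approximation in Theorem 3.2 is on finite sets; we make no claim of uniform approximation on infinite sets.
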